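\documentclass[11pt,fleqn]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\I}{\mathfrak I}
\newcommand{\Id}{\mathbf 1}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Solvability thresholds for spectral Volterra equations]{Sharp solvability thresholds and spurious solutions for spectral Volterra equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Volterra equation with a Lipschitz kernel has exactly one solution, however large the Lipschitz constant $L$ is. Spectral neural integral equations work with its projection on the Chebyshev polynomials of degree at most $N$, which is no longer causal. We show that unique solvability for all $L$-Lipschitz kernels $G(y,s)$ survives exactly up to $L=\frac12\log(\pi N)+\tau+o(1)$, where $\tau\approx1.358$ is an explicit integral. We also find when a single neuron with zero data first produces a nonzero solution. The critical gain is asymptotic to $\frac52\log N$ for the hard hyperbolic tangent, and to $(2\pi N/3^{3/2})^{1/2}$ for the hyperbolic tangent. At any fixed larger multiple of these values, the number of spurious solutions is at least proportional to $N$.
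\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Neural integral equations \cite{ANIE} describe data by an integral equation whose kernel is learned. In the spectral version introduced by Zappala \cite{Zap}, the equation is projected on Chebyshev polynomials and solved by a fixed point iteration on the coefficients. It is reported there that the iteration converges in practice without contractivity being imposed. For Volterra equations there is a tempting explanation: by causality, the exact equation is uniquely solvable, and Picard iteration converges, for every Lipschitz constant $L$. However, a projection on global polynomials lets late times act on early ones, and training puts no bound on $L$. It is therefore natural to ask how large $L$ can be at a given degree $N$.

Earlier work gives sufficient conditions. The theory of projection methods \cite{Kras,AP}, used in \cite{Zap}, treats a fixed equation as $N\to\infty$. For $hp$-Galerkin time stepping, existence and uniqueness are known when $L$ times the step length is below a constant independent of the degree \cite{SS,HW}. Chebyshev--Picard iteration goes back to \cite{CN}, and a fast version for nonlinear Volterra equations is given in \cite{CX}. Its range of convergence is commonly judged from the test equation $y'=\lambda y$, see \cite{Bai}. In our setting this test allows $|\lambda|$ of order $N$ (Remark~\ref{rem:linear}). A Neumann series argument only allows $L$ of order $\log N$, and correspondingly exponential truncation orders appear in validated Chebyshev computations \cite{BBJ}. To our knowledge it was not known which scale is the true one.

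In this article we determine the thresholds. Our results are the following.
\begin{itemize}
\item The projected equation is uniquely solvable for all $L$-Lipschitz kernels $G(y,s)$ and all data exactly up to $L=\frac12\log(\pi N)+\tau+o(1)$. If the integrand is also truncated, as in spectral integration, a further term $-\frac14\log\log N$ appears (Theorem~\ref{thm:threshold}).
\item The fixed point iteration converges up to a bounded distance from this threshold, also for kernels $G(y,t,s)$ (Theorem~\ref{thm:iteration}). A single $\tanh$ neuron with suitable data loses uniqueness within a bounded distance from it (Proposition~\ref{prop:data}).
\item With zero data, where the exact solution is zero, spurious solutions appear at a gain that depends on the activation. It is of order $\log N$ for the hard hyperbolic tangent and of order $\sqrt N$ for $\tanh$, and we find both constants (Theorem~\ref{thm:ghost}).
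\end{itemize}

Several ideas that we use are known. Exponentially weighted norms are due to Bielecki \cite{Bie}. The sensitivity of Volterra operators to small noncausal perturbations is familiar from the theory of pseudospectra \cite{TE}. Spurious limit sets of time stepping schemes are studied in \cite{IPS,Hum}, and spurious roots of spectral discretizations of a boundary value problem in \cite{BG}. For ignition problems, Boros \cite{Bor} observes that discretization errors near the initial point become shifts of a front. He pins the front and reads the initial value as an output, and our backward shooting is a close relative of this device.

\section{Methods}\label{sec:methods}

We consider the scalar equation
\begin{equation}\label{eq:IE}
y=f+Ty,\qquad Ty(t)=\int_{-1}^tG(y(s),t,s)\,ds,\qquad t\in[-1,1].
\end{equation}
The kernel $G$ is continuous, and Lipschitz conditions always refer to the variable $y$. Let $C_k$ be the Chebyshev polynomials, and $X_N$ the space of polynomials of degree at most $N$. We write $t=\cos\theta$ and $s=\cos\phi$ with $\theta,\phi\in[0,\pi]$, and set
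\[
\hat y_k=\frac2\pi\int_0^\pi y(\cos\theta)\cos k\theta\,d\theta,\qquad
P_Ny=\frac{\hat y_0}2+\sum_{k=1}^N\hat y_kC_k,\qquad Q_N=\Id-P_N.
\]
The projected equation of \cite[Section 3]{Zap} is
\begin{equation}\label{eq:proj}
y=f+P_NTy,\qquad f,y\in X_N.
\end{equation}
Let $\I g(t)=\int_{-1}^tg$. If $G$ does not depend on $t$, then $Ty=\I[G(y,\cdot)]$. In this case we also consider the equation obtained by spectral integration \cite{Gre,Zap}, in which the integrand is truncated first:
\begin{equation}\label{eq:spec}
y=f+P_N\I P_N[G(y,\cdot)],\qquad f,y\in X_N.
\end{equation}

Throughout, $N$ is large and $M=N+\frac12$. The norms $\|\cdot\|_p$ refer to Lebesgue measure. The constants in $O(\cdot)$ and $\lesssim$ depend only on parameters that have been fixed. A bounded function is identified with the operator of multiplication by it, and a kernel with its integral operator. The mean of a periodic function is denoted by $\langle\cdot\rangle$.

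We need three elementary facts. For $|\zeta|\le1$, $\zeta\ne1$ and fixed $p\ge1$, summation by parts gives
\begin{equation}\label{eq:abel}
\begin{gathered}
\Big|\sum_{k>N}\frac{\zeta^k}{k^p}\Big|\le\frac{2}{N^p|1-\zeta|},\\
\sum_{k>N}\frac{\zeta^k}{k^p}=\frac{\zeta^{N+1}}{N^p(1-\zeta)}\Big(1+O\Big(\frac1{N|1-\zeta|}\Big)\Big).
\end{gathered}
\end{equation}
For a Lipschitz function $z$ and $k\ge1$, integration by parts gives
\begin{equation}\label{eq:coef}
\hat z_k=\frac2{\pi k}\int_{-1}^1z'(s)\sin k\phi\,ds.
\end{equation}
Finally, let $0<g\le1$, and let $u$ be holomorphic near the filled ellipse $\mathcal E_g=\{\cos(\theta-ig'):\theta\in\mathbb R,\ 0\le g'\le g\}$. Shifting the contour in the Fourier coefficients of $\frac{d}{d\theta}u(\cos\theta)$ gives
\begin{equation}\label{eq:bern}
\sum_{k>N}|\hat u_k|\lesssim\frac{e^{-Ng}}{Ng}\max_{\mathcal E_g}|u'|.
\end{equation}

The next lemma measures the loss of causality.

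\begin{lemma}\label{lem:kernel}
There is a kernel $E(t,s)$ such that $Q_Nz=-Ez'$ for every Lipschitz $z$. In particular $P_N\I=\I+E$. The following hold.
\begin{enumerate}
\item[(a)] $|E|\lesssim1$ and $|E(t,s)|\le4/(\pi N|t-s|)$. Hence the integral of $|E|$ in either variable is $O(N^{-1}\log N)$, uniformly in the other variable.
\item[(b)] Let $S(\cos\theta)=\sin M\theta$. For $s-t\ge1$,
\[
\pi NE(t,s)=S(t)S(s)+O\big((1+t)+(1-s)+N^{-1}\big).
\]
\item[(c)] The operator $P_N\I P_N-\I$ has kernel
\[
\frac{C_N(t)\,C_{N+1}(s)}{\pi N\sqrt{1-s^2}}+E(t,s)+E_0(s),
\]
where $\int_{-1}^0|E_0|\lesssim N^{-1}$ and $\int_0^1|E_0|\lesssim N^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r(x)=\sum_{k>N}k^{-1}\sin kx$. The partial sums of this series are bounded uniformly in $x$ and $N$. So \eqref{eq:coef} gives the representation, with the bounded kernel
\[
E(t,s)=\frac1\pi\big(r(\theta-\phi)-r(\theta+\phi)\big).
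\]
By \eqref{eq:abel},
\[
|r(x)|\le\frac1{N|\sin(x/2)|},\qquad
r(x)=\frac{\cos Mx}{2N\sin(x/2)}+O\Big(\frac1{N^2\sin^2(x/2)}\Big).
\]
Since $s-t=2\sin\frac{\theta+\phi}2\sin\frac{\theta-\phi}2$, both sines have modulus at least $|s-t|/2$. This proves (a). If $s-t\ge1$, both lie in $[(s-t)/2,1]$, and (b) follows.

For $k\ge2$ we have $\I C_k=\frac{C_{k+1}}{2(k+1)}-\frac{C_{k-1}}{2(k-1)}-\frac{(-1)^k}{k^2-1}$. Therefore
\[
P_N\I P_Ng-P_N\I g=\frac{\hat g_{N+1}}{2N}C_N+\sum_{k>N}\frac{(-1)^k\hat g_k}{k^2-1}.
\]
This gives (c) with $E_0(s)=\frac2{\pi\sin\phi}\sum_{k>N}\frac{(-1)^k\cos k\phi}{k^2-1}$. The last sum is $O(N^{-1})$ for all $\phi$, and it is $O(N^{-2})$ for $\phi\le\pi/2$ by summation by parts.
\end{proof}

Part (b) explains the results below. The right endpoint acts on the left one with strength $1/N$, and the equation can amplify by $e^{2L}$ on the way back. The coupling oscillates, so its effect depends on how much of the frequency $N$ the kernel is able to produce.

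\section{Theoretical framework and solvability thresholds}

\begin{definition}
Let $\Lambda_N$ be the supremum of the numbers $L$ such that Equation~\eqref{eq:proj} has exactly one solution for every $L$-Lipschitz kernel $G(y,s)$ and every $f\in X_N$. Let $\Lambda_N^{\rm sp}$ be the same quantity for Equation~\eqref{eq:spec}.
\end{definition}

For Equation~\eqref{eq:IE} the corresponding supremum is infinite. We address three questions.

\begin{question}\label{q1}
How large can $L$ be if the iteration $y_{k+1}=f+P_NTy_k$ is to converge from every initial function?
\end{question}

\begin{question}\label{q2}
What are $\Lambda_N$ and $\Lambda_N^{\rm sp}$? In particular, could a better solver work in a much larger range than the iteration?
\end{question}

\begin{question}\label{q3}
Does uniqueness fail when neither the kernel nor the data oscillate, for instance for one neuron and $f=0$?
\end{question}

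We begin with Question~\ref{q1}.

\begin{theorem}\label{thm:iteration}
Fix $B\ge0$. Suppose that $G(y,t,s)$ is $L$-Lipschitz, and that $\partial_tG$ is continuous and $BL^2$-Lipschitz. If $N\ge N_0(B)$ and
\[
L\le\frac12\log\frac N{1+B},
\]
then Equation~\eqref{eq:proj} has exactly one solution for each $f$, and the fixed point iteration converges to it geometrically from every initial function.
\end{theorem}

\begin{proof}
Increasing $L$, we may assume that $(1+B)e^{2L}=N$. Put $\mu=L+\frac1{20}$ and $w(t)=e^{\mu(1+t)}$. Suppose that $|y-\tilde y|\le dw$ with $d>0$, and let $z=(Ty-T\tilde y)/d$. Then
\[
|z|\le\frac L\mu(w-1),\qquad |z'|\le Lw+\frac{BL^2}\mu w\le(1+B)Lw.
\]
We split the integral $Ez'$ at $s-t=\frac32$. Lemma~\ref{lem:kernel}(a) gives
\begin{align*}
|Ez'|&\le(1+B)L\Big(\frac8{3\pi N}\,\frac{e^{2\mu}}\mu+O\Big(e^{3\mu/2}\frac{\log N}N\Big)w\Big)\\
&=\frac{8e^{1/10}}{3\pi}\,\frac L\mu+O(N^{-1/4}\log^2N)\,w.
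\end{align*}
Since $8e^{1/10}<3\pi$ and $P_Nz=z+Ez'$, we obtain
\[
|P_Nz|\le\Big(\frac L\mu+O(N^{-1/4}\log^2N)\Big)w\le\Big(1-\frac1{40\mu}\Big)w.
\]
Hence $P_NT$ is a contraction for the norm $\|y/w\|_\infty$.
\end{proof}

For Question~\ref{q2} we must find how efficiently a bounded coefficient converts a rapid oscillation into exponential growth. For $p\in\{0,\frac12\}$, let $\xi_p$ solve
\[
\xi_p'(x)=\frac1{2\pi}\int_0^{2\pi}|\xi_p(x)+x^{-p}\sin\vartheta|\,d\vartheta,\qquad\xi_p(0)=0.
\]
The right-hand side is $1$-Lipschitz in $\xi_p$ and locally integrable in $x$. For $x>0$ we have $0<\xi_p\le\xi_p'\le\xi_p+x^{-p}$, so that
\[
\gamma_p=\lim_{x\to\infty}e^{-x}\xi_p(x)\in(0,\infty).
\]
For $p=0$ the right-hand side equals $\frac2\pi(\sqrt{1-\xi^2}+\xi\arcsin\xi)$ when $0\le\xi\le1$, and $\xi$ when $\xi\ge1$. Thus $\gamma_0=e^{-\tau}$, where $\tau$ is the time at which $\xi_0$ reaches $1$:
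\[
\tau=\frac\pi2\int_0^{\pi/2}\frac{dv}{1+v\tan v}\approx1.358.
\]

\begin{lemma}\label{lem:control}
Let $p\in\{0,\frac12\}$, $L\to\infty$ and $n/\sqrt L\to\infty$. Let $\omega=\omega(L)$ be arbitrary, and put
\[
\vartheta(x)=n\arccos\Big(1-\frac xL\Big)+\omega,\qquad h(x)=\Big(x-\frac{x^2}{2L}\Big)^{-p}\sin\vartheta(x).
\]
Then, for either choice of sign,
\[
\max_{\|a\|_\infty\le1}\ \pm\int_0^Le^{\int_x^La}\,a(x)h(x)\,dx=(\gamma_p+o(1))e^L.
\]
\end{lemma}

\begin{proof}
Replacing $\omega$ by $\omega+\pi$ changes the sign, so we consider the sign $+$. The integral is $z(L)$, where $z'=a(z+h)$ and $z(0)=0$. Let $\bar z'=|\bar z+h|$ and $\bar z(0)=0$. By comparison $z\le\bar z$, with equality for $a=\operatorname{sign}(\bar z+h)$. The maximum is therefore $\bar z(L)$.

Fix $X\ge2$. On $(0,X]$ the derivative $\vartheta'=n/\sqrt{2Lx-x^2}$ is monotone and tends uniformly to infinity. Integration by parts shows that the integral of $e^{ik\vartheta}$ over any subinterval tends to $0$, for each integer $k\ne0$. Approximating by trigonometric polynomials with step function coefficients, we obtain
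\begin{equation}\label{eq:avg}
\int_0^xF(x',\vartheta(x'))\,dx'\longrightarrow\int_0^x\langle F(x',\cdot)\rangle\,dx'
\end{equation}
for every continuous $F$ that is $2\pi$-periodic in its second variable and dominated by an integrable function on $(0,X]$. By equicontinuity the convergence is uniform in $x\le X$.

Take $F(x,\vartheta)=|\xi_p(x)+x^{-p}\sin\vartheta|$. Since $h-x^{-p}\sin\vartheta\to0$ in $L^1(0,X)$, we get $|\bar z-\xi_p|(x)\le\int_0^x|\bar z-\xi_p|+o(1)$. Gronwall's inequality gives $\bar z(X)\to\xi_p(X)$. On $[X,L]$ we have $|h|\le1$ and $\bar z\ge0$, so $|\bar z'-\bar z|\le1$. Hence $|e^{-L}\bar z(L)-e^{-X}\bar z(X)|\le e^{-X}$, and we conclude by letting $X\to\infty$.
\end{proof}

\begin{theorem}\label{thm:threshold}
As $N\to\infty$,
\begin{align*}
\Lambda_N&=\frac12\log(\pi N)+\tau+o(1),\\
\Lambda_N^{\rm sp}&=\frac12\log N-\frac14\log\log N+\frac12\log\frac{2\pi}{\gamma_0\gamma_{1/2}}+o(1).
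\end{align*}
If $L$ exceeds the threshold by a fixed amount and $N$ is large, there is a kernel $a(s)y$, with $a$ a polynomial and $\|a\|_\infty\le L$, for which the equation has no solution for some $f$ and infinitely many for $f=0$.
\end{theorem}

\begin{proof}
We treat the two equations together, using the following notation.
\[
\begin{array}{c|ccccc}
&\mathcal K&S_-&S_+&\ell&p\\\hline
\eqref{eq:proj}&P_N\I&S&S&1&0\\
\eqref{eq:spec}&P_N\I P_N&C_N&C_{N+1}(s)/\sqrt{1-s^2}&\sqrt{L/2}&1/2
\end{array}
\]
Let $L=L(N)$ be such that $\ell e^{2L}/N$ stays between two positive constants. All estimates are uniform over measurable $a$ with $\|a\|_\infty\le L$. We first decide when $\Id-\mathcal Ka$ is singular.

Write the kernel of $\mathcal K-\I$ as $S_-(t)S_+(s)/(\pi N)+R(t,s)$. We claim that
\[
\varrho:=L\sup_t\int|R(t,s)|e^{L(s-t)}ds+L^2\iint|R(t,s)|e^{L(s-t)}ds\,dt\longrightarrow0.
\]
By Lemma~\ref{lem:kernel}, the region $s-t<1$ contributes $O(L^2e^LN^{-1}\log N)$. For Equation~\eqref{eq:proj}, the region $s-t\ge1$ contributes $O(e^{2L}/(NL))=O(1/L)$ by part (b). For Equation~\eqref{eq:spec} we have $R=E+E_0$. On $s-t\ge1$ the first term contributes $O(e^{2L}/N)=O(L^{-1/2})$, and the second one $O(L^2e^{2L}N^{-2})$. This proves the claim.

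Give $L^\infty$ the norm $\|y\|_w=\|y/w\|_\infty$, with $w=e^{L(1+t)}$. The operator $\Gamma=(\Id-\I a)^{-1}$ is
\[
\Gamma y(t)=y(t)+\int_{-1}^te^{\int_s^ta}a(s)y(s)\,ds.
\]
Hence $\|\Gamma y\|_w\le\|y\|_w+L\int|y|/w$. It follows that $\|\Gamma Ra\|\le\varrho$ and $\|\Gamma S_-\|_w\le2$. The functional
\[
\Phi(y)=\frac1{\pi N}\int_{-1}^1aS_+y
\]
has norm $O(\ell e^{2L}/N)=O(1)$. With $v=(\Id-\Gamma Ra)^{-1}\Gamma S_-$ we have the factorization
\begin{equation}\label{eq:factor}
\Id-\mathcal Ka=(\Id-\I a)(\Id-\Gamma Ra)(\Id-v\,\Phi).
\end{equation}
Null vectors of the left-hand side lie in $X_N$. So $\Id-\mathcal Ka$ is singular on $X_N$ if and only if $D(a):=\Phi(v)$ equals $1$.

The bounds above give $D(a)=\Phi(\Gamma S_-)+o(1)$, and
\[
\pi N\,\Phi(\Gamma S_-)=\int aS_+S_-+\iint_{s<t}a(t)S_+(t)\,e^{\int_s^ta}\,a(s)S_-(s)\,ds\,dt.
\]
Since $\|S_+\|_1\le\pi$, everything except the region $s<0<t$ contributes $O(L^2e^L)=o(N)$. On that region the integral factors, and we obtain
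\begin{equation}\label{eq:D}
\begin{gathered}
D(a)=\frac{J_-J_+}{\pi N}+o(1),\\
J_-=\int_{-1}^0e^{\int_s^0a}aS_-\,ds,\qquad J_+=\int_0^1e^{\int_0^ta}aS_+\,dt.
\end{gathered}
\end{equation}
Substitute $x=L(1+s)$ and $x=L(1-t)$, respectively. Then $J_-$ is the integral of Lemma~\ref{lem:control} with exponent $0$, and $J_+/\ell$ is that integral with exponent $p$. They depend on disjoint halves of $a$. Therefore
\begin{equation}\label{eq:supD}
\sup_{\|a\|_\infty\le L}D(a)=\frac{\gamma_0\gamma_p\,\ell e^{2L}}{\pi N}+o(1).
\end{equation}
Fix $\eta>0$. If $L$ is the claimed threshold, without its $o(1)$ term, plus or minus $\eta$, then the right-hand side tends to $e^{\pm2\eta}$.

With the sign $-$, the operators $\Id-\mathcal Ka$ on $X_N$ are all invertible. They form a compact set, by weak-$*$ compactness of the ball of $L^\infty$. Let $G$ be $L$-Lipschitz and $F(y)=y-\mathcal K[G(y,\cdot)]$. Then $F(y)-F(\tilde y)=(\Id-\mathcal Ka)(y-\tilde y)$, where $a$ is a difference quotient of $G$. Hence $\|F(y)-F(\tilde y)\|\ge c\|y-\tilde y\|$ for some $c>0$. So $F$ is injective with closed range. The range is open by invariance of domain, and $F$ is a bijection of $X_N$.

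With the sign $+$, we can choose a polynomial $a$ with $\|a\|_\infty\le L$ and $D(a)>1$, because $J_\pm$ are continuous under bounded convergence almost everywhere. The function $r\mapsto D(ra)$ is continuous on $[0,1]$ and vanishes at $0$. So $\Id-\mathcal K(ra)$ is singular for some $r\in(0,1)$, which gives the required kernel.
\end{proof}

Since $\frac12\log\pi+\tau<2$, the iteration is nearly optimal among all solvers. For kernels $G(y,s)$ and large $N$, it always converges when $L\le\frac12\log N$, while at $L=\frac12\log N+2$ there may be no solution to find. Equivalently, unique solvability for all $L$-Lipschitz kernels holds only from the degree $(\pi^{-1}+o(1))e^{2L-2\tau}$ onwards.

\begin{remark}\label{rem:linear}
Constant coefficients do not detect the threshold. Suppose that $y=\lambda P_N\I y$ with $y\ne0$ and $\lambda\in\mathbb C$, $|\lambda|\le N/7$. Put $n=N+1$ and $z=\lambda\I y$. Then $z'=\lambda(z-\hat z_nC_n)$, so
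\[
z(t)=-\lambda\hat z_n\int_{-1}^te^{\lambda(t-s)}C_n(s)\,ds,\qquad\hat z_n\ne0.
\]
For $t=\cos(\theta-i)$, integrate along $[-1,\cos\theta]$ and then along $\cos(\theta-ig)$, $0\le g\le1$. Together with $|\hat z_n|\le2e^{-n}\max_{\mathcal E_1}|z|$, this gives
\[
1\le4|\lambda|\big(e^{3|\lambda|-n}+(n-2|\lambda|)^{-1}\big),
\]
which is false for large $N$. Hence the iteration for $G=\lambda y$ converges whenever $|\lambda|\le N/7$.
\end{remark}

The extremal coefficients in Theorem~\ref{thm:threshold} oscillate. In operator learning $f$ is an input, and the oscillation can be supplied by the data instead of the kernel.

\begin{proposition}\label{prop:data}
There is a constant $B_0$ such that, for $L=\frac12\log N+B_0$ and all large $N$, the equation $y=f+LP_N\I\tanh y$ has more than one solution for some $f\in X_N$.
\end{proposition}

\begin{proof}
The derivative of $F(y)=y-LP_N\I\tanh y$ is $\Id-P_N\I a$, with $a=L\sech^2y$. The three factors in \eqref{eq:factor} are compact perturbations of the identity. The first two are joined to $\Id$ through invertible operators of this kind. By multiplicativity of the Leray--Schauder index, $\det F'(y)$ has the sign of $1-D(a)$. It is positive when $y$ is a large constant. An injective continuous map of $X_N$ has constant local degree, so it suffices to find $y$ with $D(a)>1$.

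Fix a small $\nu>0$, and let $y=t^{\lceil L\rceil}C_j(t)$ with $2j=M-(-1)^N\nu\sqrt L+O(1)$. Put $\phi=\arccos(1-x/L)$. At the points $t=\pm(1-x/L)$ we have $y^2\le e^{-2x}$. Moreover, locally uniformly in $x$,
\[
y^2=e^{-2x}\cos^2j\phi+o(1),\qquad M\phi=2j\phi+(-1)^N\nu\sqrt{2x}+o(1).
\]
The values of $S$ at these points are $\sin M\phi$ and $(-1)^N\cos M\phi$. In the variable $x$, the integrand of $e^{-L}J_\pm$ is $\exp(-x-\int_x^L\tanh^2y)\,S\sech^2y$. Applying \eqref{eq:avg} with $\vartheta=j\phi$, first in the exponent and then in the integral, we find
\begin{align*}
(-1)^Ne^{-L}J_+&\longrightarrow\int_0^\infty W(x)\sin(\nu\sqrt{2x})\,dx,\\
(-1)^Ne^{-L}J_-&\longrightarrow\int_0^\infty W(x)\cos(\nu\sqrt{2x})\,dx,
\end{align*}
where, with means taken in $\vartheta$,
\[
W(x)=e^{-x-\int_x^\infty\langle\tanh^2(e^{-x'}\cos\vartheta)\rangle dx'}\,\big\langle\sech^2(e^{-x}\cos\vartheta)\cos2\vartheta\big\rangle.
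\]
Here $-e^{-x}\le W<0$, because $\sech^2(e^{-x}\cos\vartheta)$ is a strictly decreasing function of $\cos2\vartheta$. For small $\nu$ both limits are negative, and they do not depend on $B_0$. By \eqref{eq:D}, $D(a)\to ce^{2B_0}$ with $c>0$, and we take $B_0$ large.
\end{proof}

We now come to Question~\ref{q3}. We consider
\begin{equation}\label{eq:neuron}
y=\lambda P_N\I\sigma(y),\qquad y\in X_N,\quad\lambda>0,
\end{equation}
where $\sigma$ is either $\tanh$ or the hard hyperbolic tangent
\[
\sigma_H(y)=\max(-1,\min(1,y))=\operatorname{ReLU}(y+1)-\operatorname{ReLU}(y-1)-1.
\]
Without the projection, the only solution is zero. Let $\lambda_N$ be the infimum of the gains $\lambda$ for which Equation~\eqref{eq:neuron} has a nonzero solution.

Both activations are odd and bounded, and satisfy $0\le1-\sigma'(y)\le\min(1,y^2)$ almost everywhere. The positive solutions of $u'=\lambda\sigma(u)$ are the \emph{fronts}
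\[
u(t)=U(\lambda(t-t_0)),\qquad t_0\in\mathbb R.
\]
For $\tanh$ the profile is $U(x)=\operatorname{arsinh}(e^x)$. For $\sigma_H$ it is $e^x$ when $x\le0$, and $1+x$ when $x\ge0$. A front is positive at $t=-1$, but its own truncation error may cancel this initial value. To make this precise we attach to a front the numbers
\[
\alpha=\sum_{k>N}|\hat u_k|,\qquad\beta=\Big(\sum_{k>N}\hat u_k^2\Big)^{1/2},\qquad\Sigma=\sum_{k>N}\frac{(-1)^k\hat u_k}{k^2}.
\]

\begin{lemma}\label{lem:shoot}
Fix $K$, and let $1\le\lambda\le K\sqrt N$ with $N$ large. There is a continuous function $c:\mathbb R\to\mathbb R$ whose zeros $t_0$ correspond bijectively to the pairs $\pm y$ of nonzero solutions of Equation~\eqref{eq:neuron}, with $\|y-u\|_\infty\le4\alpha$. For all $t_0$,
\begin{equation}\label{eq:crude}
|c(t_0)-u(-1)|\le2\alpha.
\end{equation}
For $|t_0|\le1$,
\begin{equation}\label{eq:fine}
c(t_0)=(1+O(\lambda\alpha))\,u(-1)-\lambda\Sigma+O\Big(\frac{\lambda^2\sqrt{\alpha\beta}}{N^3}+\frac{\lambda^2\alpha}{N^4}+\alpha^3\Big).
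\end{equation}
\end{lemma}

\begin{proof}
We prescribe the value at the right endpoint and consider
\begin{equation}\label{eq:back}
z'=\lambda\sigma(P_Nz),\qquad z(1)=b.
\end{equation}
A solution exists by Brouwer's theorem, since $y\mapsto P_N(b-\lambda\int_t^1\sigma(y))$ has bounded range in $X_N$.

If $\delta'=\lambda a(\delta-q)$ with $0\le a\le1$, then
\begin{equation}\label{eq:duhamel}
\delta(t)=e^{-\lambda\int_t^1a}\,\delta(1)+\int_t^1\lambda a(s)e^{-\lambda\int_t^sa}\,q(s)\,ds.
\end{equation}
The weights are nonnegative with total mass one, so $\|\delta\|_\infty\le\max(|\delta(1)|,\|q\|_\infty)$. By Lemma~\ref{lem:kernel}(a) and the bound on $\lambda$, we also have
\begin{equation}\label{eq:small}
\|Q_N\delta\|_p\le\frac1{4\lambda}\|\delta'\|_p,\qquad p=1,\infty.
\end{equation}

The difference $\delta$ of two solutions of \eqref{eq:back}, with possibly different $b$, satisfies such an equation with $q=Q_N\delta$. Then $\|q\|_\infty\le\frac14(|\delta(1)|+2\|q\|_\infty)$, and so $\|\delta\|_\infty\le|\delta(1)|$. Thus $z$ is unique, continuous in $b$ and odd in $b$. The maps $y=P_Nz$ and $z=\lambda\I\sigma(y)$ identify the solutions of \eqref{eq:neuron} with the solutions of \eqref{eq:back} that vanish at $-1$. As $t_0$ ranges over $\mathbb R$, the number $u(1)$ takes each positive value once. We take $b=u(1)$ and define $c(t_0)=z(-1)$.

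Now let $\delta=z-u$, $q=Q_Nz$ and $h=P_Nz-u=\delta-q$. Then $\delta'=\lambda ah$ and $\delta(1)=0$, where $a$ is the difference quotient of $\sigma$ between $u$ and $u+h$. We put $a=1$ where $h=0$. From \eqref{eq:duhamel} we get $\|\delta\|_\infty\le\|q\|_\infty$ and, exchanging the integrals, $\|a\delta\|_1\le\|q\|_1$. Hence $\|\delta'\|_p\le2\lambda\|q\|_p$ for $p=1,\infty$. Since $q=Q_Nu+Q_N\delta$, inequality \eqref{eq:small} gives $\|q\|_p\le2\|Q_Nu\|_p$. Therefore
\begin{equation}\label{eq:delta}
\|\delta\|_\infty\le2\alpha,\qquad\|h\|_\infty\le4\alpha,\qquad\|\delta'\|_\infty\lesssim\lambda\alpha,\qquad\|\delta'\|_1\lesssim\lambda\beta.
\end{equation}
It remains to prove \eqref{eq:fine}.

Put $\psi(t)=\lambda e^{-\lambda(1+t)}$. Integrating the derivative of $e^{-\lambda(1+t)}\delta$, we find
\[
\delta(-1)=\int\psi q+\int\psi(1-a)h.
\]
We have $0\le1-a\le\min(1,2u^2+2h^2)\le2u+2h^2$. Also $\psi u\le\lambda u(-1)$, because $u'\le\lambda u$. So the second integral is $O(\lambda\alpha u(-1)+\alpha^3)$.

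The first integral equals $\sum_{k>N}m_k(\hat u_k+\hat\delta_k)$, where
\[
m_k=\int\psi C_k=\int_0^\pi\chi(\theta)\cos k\theta\,d\theta,\qquad\chi=\frac d{d\theta}e^{-\lambda(1+\cos\theta)}.
\]
From $\sin^2\theta\le2(1+\cos\theta)$ we get $|\chi^{(j)}|\lesssim\lambda^{(j+1)/2}e^{-\lambda(1+\cos\theta)/2}$. In particular $\|\chi'''\|_\infty+\|\chi''''\|_1\lesssim\lambda^2$. Four integrations by parts give
\[
m_k=-\lambda\,\frac{(-1)^k+e^{-2\lambda}}{k^2}+O\Big(\frac{\lambda^2}{k^4}\Big).
\]
For $|t_0|\le1$ we have $e^{-2\lambda}\lesssim u(-1)$, and so
\[
\sum_{k>N}m_k\hat u_k=-\lambda\Sigma+O\big(\lambda\alpha u(-1)+\lambda^2N^{-4}\alpha\big).
\]
Finally, \eqref{eq:abel} gives $|\sum_{k>N}k^{-1}m_k\sin k\phi|\lesssim\lambda N^{-3}/\sin\phi$. By \eqref{eq:coef},
\[
\Big|\sum_{k>N}m_k\hat\delta_k\Big|\lesssim\frac\lambda{N^3}\int_{-1}^1\frac{|\delta'(s)|}{\sqrt{1-s^2}}\,ds\lesssim\frac\lambda{N^3}\big(\|\delta'\|_1\|\delta'\|_\infty\big)^{1/2}.
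\]
In the last step the integral is split at distance $\|\delta'\|_1/(2\|\delta'\|_\infty)$ from the endpoints. Together with \eqref{eq:delta}, this proves \eqref{eq:fine}.
\end{proof}

\begin{theorem}\label{thm:ghost}
As $N\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] For $\sigma=\sigma_H$,
\[
\lambda_Ne^{\lambda_N}\sim\sqrt{\frac{\pi e}2}\,N^{5/2}.
\]
In particular $\lambda_N=\frac52\log N-\log\log N+O(1)$.
\item[(ii)] For $\sigma=\tanh$,
\[
\lambda_N\sim\kappa_*\sqrt N,\qquad\kappa_*=\Big(\frac{2\pi}{3\sqrt3}\Big)^{1/2}.
\]
\end{enumerate}
Moreover, let $\lambda=\kappa\log N$ with fixed $\kappa>\frac52$ in case (i), and $\lambda=\kappa\sqrt N$ with fixed $\kappa>\kappa_*$ in case (ii). Let $\Theta$ be the nonempty interval of angles $\theta\in(0,\pi)$ that satisfy, respectively,
\[
\kappa(1+\cos\theta)>5,\qquad\kappa^2(1+\cos\theta)\sin\theta>\frac\pi2.
\]
Then Equation~\eqref{eq:neuron} has at least $(2|\Theta|/\pi-o(1))N$ solutions.
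\end{theorem}

\begin{proof}
For $\lambda\le\frac12\log N$ the solution is unique by Theorem~\ref{thm:iteration}. We may thus assume that $\lambda\ge\frac12\log N$, and study the zeros of $c$. For $|t_0|<1$ we write $t_0=\cos\theta_0$.

\medskip
\noindent\emph{The hard hyperbolic tangent.} Let $\lambda=O(\log N)$, and let $\tilde O$ denote bounds up to powers of $\log N$. If $t_0\le-1$, then $u$ is affine and $\alpha=0$. If $t_0\ge1$, then $u=u(-1)e^{\lambda(1+t)}$, and \eqref{eq:bern} gives $\alpha\lesssim\lambda e^{3\lambda-N}u(-1)$. In both cases $c>0$ by \eqref{eq:crude}.

Let $|t_0|<1$. The even periodic function $u(\cos\theta)$ is continuously differentiable, and is smooth away from $\pm\theta_0$ with $j$th derivative $O(\lambda^j)$. At $\theta_0$ its second derivative jumps by $\lambda^2\sin^2\theta_0$, and its third derivative by some $d=O(\lambda^3)$. Integration by parts gives
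\[
\hat u_k=\frac2\pi\Big(\frac{\lambda^2\sin^2\theta_0\sin k\theta_0}{k^3}+\frac{d\cos k\theta_0}{k^4}\Big)+O\Big(\frac{\lambda^5}{k^5}\Big).
\]
Thus $\alpha=\tilde O(N^{-2})$ and $\beta=\tilde O(N^{-5/2})$, and the last term of \eqref{eq:fine} is $\tilde O(N^{-21/4})$. For $t_0$ bounded away from $-1$, formula \eqref{eq:abel} with $\zeta=-e^{i\theta_0}$ gives
\[
\Sigma=(-1)^{N+1}\frac{\lambda^2\sin^2\theta_0\,\sin M\theta_0}{\pi N^5\cos(\theta_0/2)}+\tilde O(N^{-6}).
\]
Put $x=\lambda(1-t_0)$ and $H=\pi eN^5/(2\lambda^2e^{2\lambda})$. Since $u(-1)=e^{x-2\lambda}$, formula \eqref{eq:fine} becomes
\begin{equation}\label{eq:hard}
\frac{\pi N^5}{2\lambda^2}\,c(t_0)=(1+o(1))He^{x-1}+(-1)^Nx\cos\frac{\theta_0}2\,\sin M\theta_0+o(1),
\end{equation}
uniformly for these $t_0$.

Fix $\eta\in(0,1)$ and suppose that $H\ge1+\eta$. Since $e^{x-1}\ge\max(x,1/e)$, formula \eqref{eq:hard} gives $c>0$ for $-\frac12\le t_0<1$. For $-1<t_0<-\frac12$ we have $u(-1)\ge e^{-\lambda/2}\ge N^{-5/4}>2\alpha$, so $c>0$ there as well. Hence there is no nonzero solution.

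If instead $H=1-\eta$, choose $\theta_0$ with $x=1+o(1)$ and $(-1)^N\sin M\theta_0=-1$. Then \eqref{eq:hard} tends to $-\eta$, and $c$ has a zero. As $H$ decreases with $\lambda$, its value at $\lambda_N$ tends to $1$. This proves (i).

For $\lambda=\kappa\log N$, let $I\subset\Theta$ be a compact interval. On $I$ we have $He^{x-1}\to0$ and $x\to\infty$. So $c$ alternates in sign at the extrema of $\sin M\theta_0$, and has at least $N|I|/\pi-O(1)$ zeros. Each zero gives two solutions, and $|I|$ can be taken arbitrarily close to $|\Theta|$.

\medskip
\noindent\emph{The hyperbolic tangent below the threshold.} The function $U'(x)=(1+e^{-2x})^{-1/2}$, and hence $U$, continues holomorphically to the plane slit along $\{iv:v\in\mathbb R,\ |v|\ge\pi/2\}$.

Let $\lambda\le\kappa\sqrt N$ with fixed $\kappa<\kappa_*$, and fix $\eta\in(0,1)$ with $\kappa^2(\frac{3\sqrt3}4+\eta)<\frac\pi2$. Given $t_0\in\mathbb R$, let $t_*$ be the nearest point of $[-1,1]$, and put
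\[
g=\frac\lambda N(1+t_*+\eta).
\]
Then $g\to0$ and $\lambda(\cosh g-1)\to0$. Suppose that $t=\cos(\theta-ig')\in\mathcal E_g$ satisfies $|\re t-t_0|\le1/\lambda$. Then $t_*=\cos\theta+o(1)$. Since the maximum of $(1+\cos\theta)|\sin\theta|$ is $3\sqrt3/4$, we get
\[
\lambda|\im t|\le\kappa^2(1+\cos\theta+\eta)|\sin\theta|+o(1)\le\kappa^2\Big(\frac{3\sqrt3}4+\eta\Big)+o(1).
\]
Consequently, for all $t\in\mathcal E_g$ the point $x=\lambda(t-t_0)$ stays at a fixed distance from the slits, and $|U'(x)|\lesssim\min(1,e^{\re x})$. So $\max_{\mathcal E_g}|u'|\lesssim\lambda e^{-\lambda(t_0-1)_+}$, and \eqref{eq:bern} gives
\[
\alpha\lesssim e^{-\eta\lambda}e^{-\lambda(1+t_0)_+}\lesssim e^{-\eta\lambda}u(-1),
\]
uniformly in $t_0$. By \eqref{eq:crude}, $c$ is positive everywhere. Thus $\liminf\lambda_N/\sqrt N\ge\kappa_*$.

\medskip
\noindent\emph{The hyperbolic tangent above the threshold.} Let $\lambda=\kappa\sqrt N$ with $\kappa>\kappa_*$. The following estimates are uniform for $\theta_0$ in a compact interval $I\subset\Theta$.

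Let $\zeta(t)=t-\sqrt{t^2-1}$ on the closed upper half-plane, with $|\zeta|\le1$. It equals $e^{-i\theta}$ on $[-1,1]$, is real on the rest of the real line, and is $O(1/|t|)$ at infinity. For $k\ge2$, formula \eqref{eq:coef} gives
\[
\hat u_k=-\frac2{\pi k}\im\int_{\mathbb R}U'(x)\,\zeta(t_0+x/\lambda)^k\,dx.
\]
We fold the contour around the upper slit. This is allowed because the singularities of $U'$ are of inverse square root type, while $U'$ is bounded on the lines $\im x\in\pi\mathbb Z$ and for $|\re x|\ge1$. We obtain
\begin{equation}\label{eq:cut}
\hat u_k=-\frac2{\pi k}\re\int_0^\infty j(v)\,\zeta_v^k\,dv,\qquad\zeta_v=\zeta\Big(t_0+\frac i\lambda\Big(\frac\pi2+v\Big)\Big).
\end{equation}
Here $j(v)$ is the right boundary value of $U'$ at $i(\pi/2+v)$ minus the left one. Since $1+e^{-2x}=1-e^{-2iv}$ at that point,
\[
|j(v)|\le\sqrt2\,|\sin v|^{-1/2},\qquad j(v)\sim\sqrt2\,e^{-i\pi/4}v^{-1/2}\quad(v\to0).
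\]

The classical identity $-\log|\zeta(t)|=\log2+\frac1\pi\int_{-1}^1\log|t-s|\,(1-s^2)^{-1/2}ds$ gives, for $r>0$,
\[
-\frac{\partial}{\partial r}\log|\zeta(t_0+ir)|\ge\frac1\pi\arctan\frac1r\ge\frac1{\pi(1+r)}.
\]
Integrating and using Bernoulli's inequality, we find
\begin{equation}\label{eq:dom}
|\zeta_v/\zeta_0|^N\le\Big(1+\frac v{2\lambda}\Big)^{-N/\pi}\le(1+v)^{-N/(2\pi\lambda)}.
\end{equation}
Also $\zeta'/\zeta=i/\sin\theta_0$ at $t_0$. Hence, for fixed $r$,
\[
\log\zeta_0=-i\theta_0-\frac{\pi}{2\lambda\sin\theta_0}+O(\lambda^{-2}),\qquad(\zeta_{\lambda r/N}/\zeta_0)^{N+1}\longrightarrow e^{-r/\sin\theta_0}.
\]
Put
\[
A=\lambda^{1/2}N^{-3/2}|\zeta_0|^{N+1}=\exp\Big(-\frac{(\pi+o(1))\sqrt N}{2\kappa\sin\theta_0}\Big).
\]
By \eqref{eq:cut} and \eqref{eq:dom}, $|\hat u_k|\lesssim A|\zeta_0|^{k-N-1}$ for $k>N$. Thus $\alpha\lesssim\lambda A$ and $\beta\lesssim\lambda^{1/2}A$.

To evaluate $\Sigma$, we sum under the integral in \eqref{eq:cut} using \eqref{eq:abel}. The quantity $1+\zeta_v$ is bounded away from zero, since $t_0$ is bounded away from $-1$. By \eqref{eq:dom}, the range $v\ge1$ is negligible, and dominated convergence applies on $v\le1$ after the substitution $v=\lambda r/N$. The result is
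\begin{gather*}
\Sigma=\frac A{N^2}\Big(\re\big[Z(\theta_0)\,e^{i(N+1)\arg(-\zeta_0)}\big]+o(1)\Big),\\
Z(\theta)=-\frac2\pi\,\frac{e^{-i\pi/4}\sqrt{2\pi\sin\theta}}{1+e^{-i\theta}}.
\end{gather*}

We compare the other terms of \eqref{eq:fine} with $\lambda AN^{-2}$. The value $u(-1)\le e^{-\kappa\sqrt N(1+\cos\theta_0)}$ is exponentially smaller, by the definition of $\Theta$. The three remainders have relative sizes $O(\lambda^{7/4}/N)$, $O(\lambda^2/N^2)$ and $O(\lambda^2N^2A^2)$, which all tend to zero. Therefore
\[
c(t_0)=-\frac{\lambda A}{N^2}\Big(\re\big[Z(\theta_0)\,e^{i(N+1)\arg(-\zeta_0)}\big]+o(1)\Big).
\]
The function $Z$ is continuous and does not vanish on $I$. The argument of the expression in square brackets varies continuously, and changes by $(1+o(1))N|I|$ in absolute value across $I$. The sign of $c$ alternates at the points where this argument first reaches successive multiples of $\pi$. So $c$ has at least $(|I|/\pi-o(1))N$ zeros. This gives the stated number of solutions, and also $\limsup\lambda_N/\sqrt N\le\kappa_*$.
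\end{proof}

\begin{remark}
The solutions found on $I$ are uniformly within $o(1)$ of fronts of height comparable to $\lambda$. For $\tanh$, this distance and the last Chebyshev coefficient are $O(e^{-\eta\sqrt N})$ for some $\eta>0$. These polynomials solve the projected equation exactly and appear fully resolved. Neither the residual nor the size of the last coefficient reveals that the true solution is zero.
\end{remark}

\section{Algorithm}

Theorem~\ref{thm:iteration} gives a constraint on the kernel under which the iteration of \cite{Zap} for Equation~\eqref{eq:proj} is safe. The constraint can be removed by changing the projection while keeping the space $X_N$. This is Bielecki's argument \cite{Bie} in Hilbert space form; see \cite{FTW} for exponentially weighted Galerkin methods in time. Given a Lipschitz bound $L$, one proceeds as follows.
\begin{enumerate}
\item Choose $\mu>L$, and set $\|y\|_\mu^2=\int_{-1}^1y(t)^2e^{-2\mu t}dt$.
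\item Let $\Pi$ be the orthogonal projection on $X_N$ for this norm.
\item Iterate $y_{k+1}=\Pi(f+Ty_k)$.
\end{enumerate}

\begin{proposition}
For every $N$, every continuous $f$ and every $L$-Lipschitz kernel $G(y,t,s)$, this iteration is a contraction of ratio $L/\mu$. Its limit $u_N$ and the solution $u$ of Equation~\eqref{eq:IE} satisfy
\[
\|u-u_N\|_\mu\le(1-L/\mu)^{-1}\|u-\Pi u\|_\mu.
\]
\end{proposition}

\begin{proof}
We have $e^{-\mu t}|Ty-T\tilde y|(t)\le L\int_{-1}^te^{-\mu(t-s)}e^{-\mu s}|y-\tilde y|(s)\,ds$. By Young's inequality, $T$ has Lipschitz constant $L/\mu$, and $\Pi$ has norm one. The estimate follows from $u-u_N=(u-\Pi u)+\Pi(Tu-Tu_N)$.
\end{proof}

The price is that the norm $\|\cdot\|_\mu$ gives little weight to errors at late times.

\section{Conclusions}

Chebyshev projection preserves the unique solvability of Volterra equations only up to a Lipschitz constant $\frac12\log N+O(1)$, and the plain fixed point iteration for Equation~\eqref{eq:proj} already covers this range up to a bounded amount. For zero data the range depends on the activation. It is at least of order $N$ for the identity, of order $\sqrt N$ for $\tanh$, and of order $\log N$ for the piecewise linear function $\sigma_H$.

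The results are asymptotic, and we have not tested numerically how early the asymptotics set in. They concern scalar equations with exact Chebyshev coefficients. A network acting directly on coefficients is covered when it represents one of the projected operators in \eqref{eq:proj} or \eqref{eq:spec}. The thresholds for collocation, for Monte Carlo projections and for systems remain to be determined.

\begin{thebibliography}{99}

\bibitem{AP} K.~E. Atkinson and F.~A. Potra, \emph{Projection and iterated projection methods for nonlinear integral equations}, SIAM J. Numer. Anal. 24 (1987).

\bibitem{Bai} X. Bai, \emph{Modified Chebyshev--Picard iteration methods for solution of initial value and boundary value problems}, Ph.D. thesis, Texas A\&M University, 2010.

\bibitem{Bie} A. Bielecki, \emph{Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires}, Bull. Acad. Polon. Sci. Cl. III 4 (1956).

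\bibitem{Bor} I. Boros, \emph{Front-pinned spectral collocation for the flame problem and related ignition problems}, arXiv:2610.27864.

\bibitem{BG} J.~P. Boyd and C.-I. Gheorghiu, \emph{All roots spectral methods: constraints, floating point arithmetic and root exclusion}, Appl. Math. Lett. 67 (2017).

\bibitem{BBJ} F. Br\'ehard, N. Brisebarre and M. Jolde\c{s}, \emph{Validated and numerically efficient Chebyshev spectral methods for linear ordinary differential equations}, ACM Trans. Math. Software 44 (2018).

\bibitem{CX} X. Chen and K. Xu, \emph{Fast spectral methods for Volterra integral equations}, arXiv:2610.20206.

\bibitem{CN} C.~W. Clenshaw and H.~J. Norton, \emph{The solution of nonlinear ordinary differential equations in Chebyshev series}, Comput. J. 6 (1963).

\bibitem{FTW} S. Franz, S. Trostorff and M. Waurick, \emph{Numerical methods for changing type systems}, IMA J. Numer. Anal. 39 (2019).

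\bibitem{Gre} L. Greengard, \emph{Spectral integration and two-point boundary value problems}, SIAM J. Numer. Anal. 28 (1991).

\bibitem{HW} B. Holm and T.~P. Wihler, \emph{Continuous and discontinuous Galerkin time stepping methods for nonlinear initial value problems with application to finite time blow-up}, arXiv:1407.5520.

\bibitem{Hum} A.~R. Humphries, \emph{Spurious solutions of numerical methods for initial value problems}, IMA J. Numer. Anal. 13 (1993).

\bibitem{IPS} A. Iserles, A.~T. Peplow and A.~M. Stuart, \emph{A unified approach to spurious solutions introduced by time discretisation. Part I: Basic theory}, SIAM J. Numer. Anal. 28 (1991).

\bibitem{Kras} M.~A. Krasnosel'skii, \emph{Topological methods in the theory of nonlinear integral equations}, Pergamon Press, 1964.

\bibitem{SS} D. Sch\"otzau and C. Schwab, \emph{An $hp$ a priori error analysis of the DG time-stepping method for initial value problems}, Calcolo 37 (2000).

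\bibitem{TE} L.~N. Trefethen and M. Embree, \emph{Spectra and pseudospectra}, Princeton University Press, 2005.

\bibitem{Zap} E. Zappala, \emph{Spectral methods for Neural Integral Equations}, arXiv:2312.05654.

\bibitem{ANIE} E. Zappala et al., \emph{Learning integral operators via neural integral equations}, Nature Machine Intelligence 6 (2024).

\end{thebibliography}

\end{document}
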